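# Sharp Asymptotics for the Degree of Branching Points in High-Dimensional Branched Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In branched optimal transport (BOT), moving a mass $m$ over a unit distance costs $m^\alpha$. In the plane, the branching points of an optimal network have degree three. In $\mathbb R^d$ with $1/2<\alpha<1$, the largest possible degree was only known to lie between $d+1$ and an exponential function of $d$. We show that it is asymptotic to $c_\alpha\, d^{1/(2-2\alpha)}\log d$ as $d\to\infty$, with an explicit constant $c_\alpha$. First, we prove the upper bound for all nodes, terminals included, and any number of sources and sinks. Second, we construct single-source problems whose unique optimal solution attains the bound asymptotically at a branching point. Finally, we extend both results to every complete $d$-dimensional Riemannian manifold.

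## 1 Introduction

When transportation costs grow sublinearly with the load, it pays to bundle routes, and optimal networks branch. A basic question about these networks is how many edges can meet in one point. The answer limits the topologies that a solver has to consider. We study this question in high dimension.

To fix the setting, consider finitely many *terminals* in $\mathbb R^d$. Each has a supply, positive for *sources* and negative for *sinks*, and the supplies sum to zero. A network is a finite directed graph on the terminals and on additional *branching points* (BPs), with flows $m_{ij}$ on its edges. At every node, outflow minus inflow equals the supply, which is zero at a BP. For $\alpha\in(0,1)$, the BOT problem, going back to Gilbert [6], is to minimize

$$
\mathcal C=\sum_{(i,j)\in E} m_{ij}^\alpha\,\|x_i-x_j\| \tag{1}
$$

over the graph, the flows and the BP positions. A minimizer is called a *globally optimal solution* (GOS). Let $\Delta_\alpha(d)$ be the supremum of the degrees of BPs in such solutions.

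**Known results on the degree.** Lippmann, Fita Sanmartín and Hamprecht [9, Thms. 4.3 and 5.1] showed that BPs have degree three in the plane and on embedded surfaces, assuming that degree four does not occur in the plane. They supported this assumption partly analytically and partly numerically. Cherkashin and Petrov [4] proved $\Delta_\alpha(2)=3$ unconditionally and posed the problem of evaluating $\Delta_\alpha(d)$. For $d\ge2$, Cherkashin [3] then proved

$$
\Delta_\alpha(d)=3\ \ (\alpha<\tfrac12),\qquad \Delta_{1/2}(d)=d+1,\qquad \Delta_\alpha(d)\ge d+1\ \ (\alpha>\tfrac12).
$$

In the last range, the upper bounds we know of come from the minimal angle between edges and are exponential in $d$; see Xia [13].

Our contribution is to close this gap asymptotically. For fixed $\alpha\in(1/2,1)$ and $q=1/(1-\alpha)$, Theorem 4.3 states that

$$
\Delta_\alpha(d)=c_\alpha\,d^{q/2}\big(\log d+O(\log\log d)\big),\qquad
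c_\alpha=\frac{\sqrt\pi\;q\,\alpha^q}{2^{q/2}\,\Gamma\!\big(\frac{q+1}2\big)} .
$$

For example, $\Delta_{3/4}(d)\sim\frac{27}{64}\,d^2\log d$. The same formula holds if terminals are counted as well, and on all complete Riemannian manifolds (Theorem 5.1). Together with [3], this determines the asymptotics of $\Delta_\alpha(d)$ in $d$ for every $\alpha\in(0,1)$.

## 2 Local geometry of BOT solutions

Merging coincident nodes, merging parallel edges and deleting edges without flow do not increase the cost. Degrees are always counted after these reductions. In particular, a coupled BP in the sense of [9] is a single node.

From now on, $\alpha\in(1/2,1)$ is fixed, so $q>2$ and $\alpha=1-1/q$. Constants $C$, the constants in $O(\cdot)$ and the meaning of "large $d$" depend only on $\alpha$, unless stated otherwise. Logarithms are natural, $x_+=\max(x,0)$, and $\gamma$ is a standard normal variable. We abbreviate

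$$
\kappa=\mathbb E|\gamma|^q=\frac{2^{q/2}\,\Gamma(\frac{q+1}2)}{\sqrt\pi},\qquad N=\frac{\alpha^q d^{q/2}}{\kappa},\qquad \lambda=\log d ,
$$

so that $c_\alpha d^{q/2}=qN$.

The edges at a node are described by their absolute flows and their directions.

**Definition 2.1.** A *star* in $\mathbb R^d$ is a finite family $(m_i,u_i)_{i\in I}$ of masses $m_i>0$ and unit vectors $u_i$. We put $v_i=m_i^\alpha u_i$, and $m_S=\sum_{i\in S}m_i$ and $v_S=\sum_{i\in S}v_i$ for $S\subseteq I$. The star is

- *admissible* if $\|v_S\|\le m_S^\alpha$ for all $S$;
- *strict* if $\|v_S\|<m_S^\alpha$ whenever $|S|\ge2$;
- *balanced* if $|I|\ge2$, $\|v_I\|=m_I^\alpha$, and $\|v_S\|<m_S^\alpha$ whenever $2\le|S|<|I|$;
- *symmetric* if it is a union of pairs $(m,u),(m,-u)$.

These properties are invariant under a common rescaling of the masses.

For single-source problems, Volz et al. [12, Thm. 1] characterized optimal star-shaped networks by such subset inequalities, extending work of Lawlor and Morgan [7]. A version for stars centered at the source is [3, Thm. 6]. We need the following variant, which is proved in App. A along the same lines.

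**Lemma 2.1.** **(a)** *At any node of a GOS, the absolute flows and outward unit directions of the incident edges form an admissible star.*

**(b)** *If $\mathbb R^d$ contains a balanced star with $n$ members, then some problem with one source and $n$ sinks has a GOS with a BP of degree $n+1$. This GOS is unique up to subdividing edges.*

Both of our bounds also use an elementary computation. For $x\ge0$ and $\tau>0$, the function $y\mapsto(xe^{\alpha y}-\tau e^y)_+$ is unimodal and vanishes for $e^y\ge(x/\tau)^q$. Substituting $m=e^y$ gives

$$
\int_{\mathbb R}(xe^{\alpha y}-\tau e^y)_+\,dy=\frac{x^q\tau^{1-q}}{q-1},\qquad
\max_y\,(xe^{\alpha y}-\tau e^y)_+=\alpha^q\,\frac{x^q\tau^{1-q}}{q-1}. \tag{2}
$$

## 3 Upper bound on the degree

Let $(m_i,u_i)_{i\in I}$ be an admissible star in $\mathbb R^d$, and call $t_i=\log m_i$ the *scale* of member $i$. Our bound is a product of two factors: at most about $2N$ members per unit of scale, and an effective range of scales of length about $\frac q2\log d$.

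### 3.1 Edges with comparable flows

For $w\in\mathbb R^d$, let $S$ be the set of indices with $\langle v_i,w\rangle>m_i$. Admissibility and Eq. (2) give

$$
\sum_{i\in I}\big(\langle v_i,w\rangle-m_i\big)_+=\langle v_S,w\rangle-m_S\le\|w\|\,m_S^\alpha-m_S\le\frac{\alpha^q\|w\|^q}{q-1}.
$$

After rescaling the masses by $e^{-z}$, for any $z\in\mathbb R$, this reads

$$
\sum_{i\in I}\Big(e^{\alpha(t_i-z)}\langle u_i,w\rangle-e^{t_i-z}\Big)_+\le\frac{\alpha^q\|w\|^q}{q-1}. \tag{3}
$$

We average this inequality over a Gaussian vector $w$. The step is related to Swanepoel's use of summing norms to bound degrees in Steiner trees [10]. Define

$$
\varphi(y)=\mathbb E\,(e^{\alpha y}\gamma-e^y)_+ .
$$

This function satisfies

$$
\int_{\mathbb R}\varphi=\frac{\kappa}{2(q-1)},\qquad 0<\varphi(y)\le Ce^{-|y|/2}. \tag{4}
$$

The integral follows from Eq. (2) and $\mathbb E\gamma_+^q=\kappa/2$. For $y\le0$ we have $\varphi(y)\le e^{\alpha y}$. For $y\ge0$ we have $\varphi(y)=e^{\alpha y}\,\mathbb E(\gamma-e^{y/q})_+\le e^{(\alpha-2)y}\,\mathbb E|\gamma|^{2q+1}$.

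Now let $g$ be a standard Gaussian vector in a subspace of dimension $D$ with orthogonal projection $P$, and take $w=g/\sigma$. If $\|Pu_i\|\ge\sigma$, then $\langle u_i,w\rangle$ is a centered normal variable of variance at least one. The $i$-th term of Eq. (3) then has expectation at least $\varphi(t_i-z)$.

On the right-hand side, put $k=\lceil q/2\rceil$. Then $\mathbb E\|g\|^{2k}=D(D+2)\cdots(D+2k-2)\le(D+q)^k$, and hence $\mathbb E\|g\|^q\le(D+q)^{q/2}$. This proves the following lemma.

**Lemma 3.1.** *Let $P$ be an orthogonal projection of rank $D$, let $\sigma>0$, and suppose that $\|Pu_i\|\ge\sigma$ for all $i\in A\subseteq I$. Then, for every $z\in\mathbb R$,*

$$
\sum_{i\in A}\varphi(t_i-z)\le\frac{\alpha^q}{q-1}\,\sigma^{-q}(D+q)^{q/2}.
$$

For instance, take $P$ to be the identity and integrate over $z\in[\min t_i-1,\max t_i+1]$. It follows that a node whose flows differ by at most a factor $H$ has degree at most $Cd^{q/2}(1+\log H)$. The logarithm in our main result can therefore only come from flows of very different sizes.

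### 3.2 Edges with very different flows

For $i\neq j$ with $m_j\le m_i$, projecting $v_i+v_j$ onto $u_i$ gives

$$
m_i^\alpha+m_j^\alpha\langle u_i,u_j\rangle\le(m_i+m_j)^\alpha\le m_i^\alpha+\alpha m_i^{\alpha-1}m_j .
$$

Hence

$$
\langle u_i,u_j\rangle\le\alpha\,e^{-|t_i-t_j|/q}. \tag{5}
$$

The right-hand side falls below $d^{-1/2}$, the typical inner product of two random directions, once the scales differ by $\frac q2\log d$. Large groups of edges whose scales are a little further apart than this turn out to lie near almost orthogonal subspaces. Their dimensions add up to about $d$ at most. Since $D\mapsto D^{q/2}$ is superadditive, all these groups together obey essentially the bound that Lemma 3.1 gives for one group. The precise statement is the following, and its proof is in App. B.

**Proposition 3.2.** *There is a constant $B=B(\alpha)>0$ with the following property. Let $d$ be large, and put*

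$$
R=2\log\lambda,\qquad L=\tfrac q2\lambda+qB\log\lambda+2R .
$$

*For an admissible star in $\mathbb R^d$ and $z\in\mathbb R$, let $A_k=\{i:|t_i-z-kL|\le R\}$. Then*

$$
\sum_{k\in\mathbb Z}\ \sum_{i\in A_k}\varphi(t_i-z-kL)\le\Big(1+\frac C\lambda\Big)\frac{\alpha^qd^{q/2}}{q-1}. \tag{6}
$$

Integrate Eq. (6) over $z\in[0,L)$. As $z+kL$ runs through $\mathbb R$ exactly once, the left-hand side becomes $|I|\int_{-R}^R\varphi$. By Eq. (4),

$$
\int_{-R}^R\varphi\ge\Big(1-\frac C\lambda\Big)\frac{\kappa}{2(q-1)} .
$$

Thus $|I|\le(1+C/\lambda)\,2NL$. Inserting the value of $L$ yields the upper bound.

**Theorem 3.3.** *For large $d$, every admissible star in $\mathbb R^d$ has at most $c_\alpha d^{q/2}(\log d+C\log\log d)$ members.*

## 4 Construction of high-degree branchings

### 4.1 Random stars with geometrically spaced flows

Section 3 suggests what an extremal star should look like. We take slightly fewer than $N$ antipodal pairs per unit of scale, spread them evenly over a range slightly shorter than $\frac q2\log d$, and choose their directions at random.

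There are two kinds of subsets to check. If no single mass dominates the subset, the estimate of Sect. 3.1 can be reversed by Gaussian concentration, without loss in the leading constant. If one mass dominates, we remove it and use induction. This works because, on the shortened range of scales, random directions satisfy Eq. (5) with room to spare. Appendix C carries out both steps and proves the following.

**Proposition 4.1.** *For large $d$, there is a symmetric strict star in $\mathbb R^d$ with at least $c_\alpha d^{q/2}(\log d-C\log\log d)$ members.*

### 4.2 From a strict star to a branching point

At a BP, the edge coming from the source has to balance all other edges. We achieve this with two additional dimensions and two heavy sinks. As in the equal-mass example of [3, Ex. 2], all sink edges are tilted towards a common axis.

Let $(m_i,u_i)_{i\in I}$ be a nonempty symmetric strict star in $\mathbb R^{d-2}$, and let $f,f'$ be an orthonormal basis of the orthogonal complement in $\mathbb R^d$. Rescale the masses so that $m_I=\varepsilon<1$. Add two indices $+$ and $-$ with masses $m_\pm=h=(1-\varepsilon)/2$, and write $J=I\cup\{+,-\}$. With $\psi(x)=x^{2\alpha}-x^2$, define

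$$
\tilde v_i=\sqrt{\psi(m_i)}\,u_i\quad(i\in I),\qquad \tilde v_\pm=\pm\sqrt{\psi(h)}\,f',\qquad v'_j=m_jf+\tilde v_j\quad(j\in J).
$$

Then $\|v_j'\|=m_j^\alpha$, so these vectors define a star in $\mathbb R^d$. Its total mass is one, and symmetry gives $v'_J=f$. Since $\|v'_S\|^2=m_S^2+\|\tilde v_S\|^2$, the new star is balanced provided that

$$
\|\tilde v_S\|^2<\psi(m_S)\qquad\text{for }2\le|S|<|J|. \tag{7}
$$

We keep the original star fixed and let $\varepsilon\to0$; the error terms below may depend on that star. The mass of each nonempty subset of $I$ is a fixed positive multiple of $\varepsilon$. For $T=S\cap I$ we have $\|\tilde v_T\|^2=O(\varepsilon^{2\alpha})=o(\varepsilon)$. There are three cases.

**(a)** $S$ contains neither heavy index. Then $\|\tilde v_T\|^2/\psi(m_T)$ tends to the scale-invariant ratio $\|v_T\|^2/m_T^{2\alpha}$, which is less than one by strictness.

**(b)** $S$ contains exactly one heavy index. Then $T\ne\emptyset$ and

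$$
\psi(m_S)-\|\tilde v_S\|^2=\psi(h+m_T)-\psi(h)-\|\tilde v_T\|^2=\psi'(\tfrac12)\,m_T+o(\varepsilon).
$$

Here $\psi'(\frac12)=\alpha4^{1-\alpha}-1>0$, because $\log(\alpha4^{1-\alpha})$ is strictly concave in $\alpha$ and vanishes at $\frac12$ and $1$.

**(c)** $S$ contains both heavy indices. Then $T\ne I$ and

$$
\psi(m_S)-\|\tilde v_S\|^2=\psi(1-m_{I\setminus T})-\|\tilde v_T\|^2=(2-2\alpha)\,m_{I\setminus T}+o(\varepsilon).
$$

There are finitely many sets $S$, so all inequalities (7) hold for small $\varepsilon$. We have proved:

**Lemma 4.2.** *A symmetric strict star with $n\ge2$ members in $\mathbb R^{d-2}$ yields a balanced star with $n+2$ members in $\mathbb R^d$.*

Replacing $d$ by $d-2$ changes the bound of Proposition 4.1 by a factor $1+O(1/d)$, which the error term absorbs. Lemma 2.1(b) turns the resulting balanced star into a BP of a GOS. Conversely, Lemma 2.1(a) and Theorem 3.3 bound the degree of every node. This gives our main result.

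**Theorem 4.3.** *Let $\alpha\in(1/2,1)$, $q=1/(1-\alpha)$ and $c_\alpha=q\alpha^q/\mathbb E|\gamma|^q$. As $d\to\infty$,*

$$
\Delta_\alpha(d)=c_\alpha\,d^{q/2}\big(\log d+O(\log\log d)\big).
$$

*The upper bound holds for every node of a GOS, including terminals, with any number of sources and sinks. The lower bound is attained at a BP of a single-source problem whose GOS is unique up to subdividing edges.*

## 5 Generalization to Riemannian manifolds

Let $\mathcal M$ be a smooth, connected, complete Riemannian manifold of dimension $d$ without boundary. Edges are now minimizing geodesics, and the norm in Eq. (1) is replaced by the geodesic distance. For surfaces in $\mathbb R^3$, necessary optimality conditions were transferred from the tangent plane in [9]. To obtain matching bounds, we also need to transfer global optimality.

Stars now live in a tangent space $T_o\mathcal M\cong\mathbb R^d$. Part (a) of Lemma 2.1 is a first-order statement and is unaffected by curvature. In part (b), the strict inequalities of a balanced star absorb the metric distortion in a small ball. Appendix A proves both parts directly on $\mathcal M$. Theorem 3.3, Proposition 4.1 and Lemma 4.2 concern stars only, so they apply unchanged.

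**Theorem 5.1.** *For every $\alpha\in(1/2,1)$ there are $C$ and $d_0$ such that the following holds on every such manifold $\mathcal M$ of dimension $d\ge d_0$.*

**(a)** *Every node of every GOS has degree at most $c_\alpha d^{q/2}(\log d+C\log\log d)$.*

**(b)** *Every point of $\mathcal M$ is a BP of degree at least $c_\alpha d^{q/2}(\log d-C\log\log d)$ in the GOS of some single-source problem. This GOS is unique up to subdividing edges.*

## 6 Conclusions

We have determined the maximal degree in BOT for $1/2<\alpha<1$ up to a relative error $O(\log\log d/\log d)$, in Euclidean space and on manifolds. With the results of [3], there are three regimes: the maximal degree of a BP in $\mathbb R^d$ is three below $\alpha=1/2$, equals $d+1$ at $\alpha=1/2$, and is asymptotic to $c_\alpha d^{1/(2-2\alpha)}\log d$ above it. In the last regime, neither additional sources nor curvature change the leading term.

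Our estimates are for fixed $\alpha$ and large $d$. They are not uniform in $\alpha$ and give no exact values in a fixed dimension. We also do not know whether the $\log\log d$ term is needed.

## Appendix overview

- **A. Optimal solutions and stars:** proof of Lemma 2.1 on Riemannian manifolds, including $\mathbb R^d$.
- **B. Widely separated scales:** proof of Proposition 3.2, which completes the upper bound.
- **C. Strictness of random stars:** proof of Proposition 4.1, which completes the lower bound.

## A Optimal solutions and stars (Proof of Lem. 2.1)

We work on a manifold $\mathcal M$ as in Sect. 5.

**Part (a).** Let $o$ be a node of a GOS with neighbors $a_i$, absolute flows $m_i$ and outward directions $u_i\in T_o\mathcal M$. Fix a set $S$ of incident edges and a unit vector $w\in T_o\mathcal M$.

Detach the edges in $S$ from $o$ and attach them to a new node $b=\exp_o(tw)$, for small $t>0$. Join $o$ and $b$ by an edge carrying their net flow, whose absolute value is at most $m_S$. The first variation formula gives

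$$
\operatorname{dist}(b,a_i)\le\operatorname{dist}(o,a_i)-t\langle u_i,w\rangle+o(t).
$$

The cost therefore changes by at most $t\,(m_S^\alpha-\langle v_S,w\rangle)+o(t)$. Optimality forces $\langle v_S,w\rangle\le m_S^\alpha$ for every unit $w$, which is admissibility.

**Part (b).** Fix $o\in\mathcal M$ and a balanced star in $T_o\mathcal M$ indexed by $I=\{1,\dots,n\}$. Put $m_0=m_I$, $v_0=-v_I$ and $u_0=v_0/m_0^\alpha$.

The unit vectors $u_0,\dots,u_n$ are distinct. For indices in $I$ this follows from Eq. (5), and $u_0=u_i$ would give $\|v_{I\setminus\{i\}}\|=m_0^\alpha+m_i^\alpha$, contradicting admissibility.

Place a source of supply $m_0$ at $a_0=\exp_o(ru_0)$ and sinks of demand $m_i$ at $a_i=\exp_o(ru_i)$. For small $r$, joining all terminals to $o$ costs $\mathcal C_*=r\sum_{i=0}^nm_i^\alpha$. We show that, up to subdivision, no other network has cost at most $\mathcal C_*$.

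*Local inequalities.* Write $y=\exp_o^{-1}$. We can choose a geodesic ball $U$ around $o$, independent of $r$, with two properties. First, for $x,x'\in U$ and $2\le|S|<n$,

$$
m_S^\alpha\operatorname{dist}(x,x')\ge\langle v_S,\,y(x')-y(x)\rangle,\quad\text{with equality only if }x=x'. \tag{8}
$$

Indeed, $\|v_S\|<m_S^\alpha$ for these finitely many sets, and the Lipschitz constant of $y$ on $U$ tends to one as $U$ shrinks. Second, for $a_i,x\in U$,

$$
\operatorname{dist}(a_i,x)\ge r-\langle u_i,y(x)\rangle,\quad\text{with equality only if }y(x)\in\mathbb Ru_i. \tag{9}
$$

To see this, we use Hessian comparison [8, Ch. 11]: in a small ball, the Hessian of $\operatorname{dist}(a_i,\cdot)$ away from $a_i$ is positive semidefinite, and its kernel is the radial direction. Hence $s\mapsto\operatorname{dist}(a_i,\exp_o(s\,y(x)))$ is convex on $[0,1]$. This remains true if the geodesic passes through $a_i$, where the function is a multiple of $|s-s_0|$. At $s=0$ it has value $r$ and derivative $-\langle u_i,y(x)\rangle$. Its second derivative there is positive unless $y(x)\in\mathbb Ru_i$.

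*Competitors without cycles.* Let $G$ be a forest of cost at most $\mathcal C_*$, with isolated BPs discarded. Its leaves are terminals, and supplies sum to zero on each component. As there is only one source, $G$ is a tree.

Root $G$ at $a_0$. Each edge carries the flow $m_S$, where $S\neq\emptyset$ is the set of sinks below it. The total length is thus at most $\mathcal C_*/\min_im_i^\alpha$, and $G$ lies in $U$ if $r$ is small enough.

Make every terminal a leaf, inserting edges of length zero where necessary, and suppress BPs of degree two. This does not increase the cost. Each $a_i$ is now adjacent to a BP $b_i$, and each edge between two BPs has $2\le|S|<n$. Sum Eq. (8) over these inner edges, oriented away from the root. Their total cost is at least

$$
\sum_{i=1}^n\langle v_i,\,y(b_i)-y(b_0)\rangle=\sum_{i=0}^n\langle v_i,y(b_i)\rangle .
$$

By Eq. (9), the leaf edges cost at least $\mathcal C_*-\sum_{i=0}^n\langle v_i,y(b_i)\rangle$. So $G$ costs exactly $\mathcal C_*$, and equality holds in every step.

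By Eq. (8), all remaining BPs lie at one point $b$. By Eq. (9), $y(b)$ is a multiple of each of at least three distinct unit vectors, so $b=o$. The suppressed nodes lie, in order, on the unique minimizing geodesics. Thus $G$ is a subdivision of the star-shaped network.

*Competitors with cycles.* We use the standard argument from [1]. Add a circulation of size $s$ along a cycle of the underlying undirected graph. On the maximal interval around $s=0$ on which no flow vanishes, the cost is strictly concave and nonnegative. It is therefore strictly smaller at some finite endpoint of this interval, where an edge disappears. Repeating this, a competitor with a cycle and cost at most $\mathcal C_*$ yields a forest of cost less than $\mathcal C_*$, which we have just excluded. $\square$

## B Widely separated scales (Proof of Prop. 3.2)

We use the constants

$$
p=\frac{q+2}2,\qquad\theta=\frac{p-2}{p-1},\qquad a=\frac{18}{q-2},\qquad b=4+\frac a2,\qquad B=\frac{8q+6b+5}{\theta}.
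$$

Note that $2<p<q$, $0<\theta<1$ and $\theta+(1-\theta)p=2$.

Call the nonempty sets $A_k$ *windows*; they are pairwise disjoint. Write $n_k=|A_k|$, $r_k=n_k^{2/q}$ and $x_{ij}=\langle u_i,u_j\rangle$. For $i\in A_k$ and $j\in A_l$ with $k\ne l$, we have $|t_i-t_j|\ge|k-l|(L-2R)$. So Eq. (5) gives

$$
x_{ij}\le\big(\lambda^{-B}d^{-1/2}\big)^{|k-l|}. \tag{10}
$$

**Moments within a window.** The masses in $A_k$ differ by at most a factor $e^{2R}=\lambda^4$. Let $w$ be a unit vector and $S\subseteq A_k$. Split $S$ according to the sign of $\langle u_i,w\rangle$ and apply admissibility to both parts. This gives

$$
\sum_{i\in S}|\langle u_i,w\rangle|\le2\lambda^4|S|^\alpha .
$$

Hence the $j$-th largest of the numbers $|\langle u_i,w\rangle|$, $i\in A_k$, is at most $2\lambda^4j^{-1/q}$. Summing over $j$ and using $p<q$, we obtain

$$
\frac1{n_k}\sum_{i\in A_k}|\langle u_i,w\rangle|^s\le C\big(\lambda^4r_k^{-1/2}\big)^s\qquad\text{for }s\in\{1,2,p\}. \tag{11}
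$$

In particular, the mean $\bar u_k=n_k^{-1}\sum_{i\in A_k}u_i$ satisfies $\|\bar u_k\|\le C\lambda^4r_k^{-1/2}$.

**A rough bound for all windows together.** We use the polynomial $x+x^2$, familiar from the linear programming bound for spherical codes with non-acute angles [5]. Restrict attention to windows whose indices have a fixed parity. Give $i\in A_k$ the weight $\omega_i=r_k/n_k$, and let $W=\sum_i\omega_i=\sum_kr_k$. The matrix $\sum_i\omega_iu_iu_i^\top$ has trace $W$, so

$$
\sum_{i,j}\omega_i\omega_j(x_{ij}+x_{ij}^2)=\Big\|\sum_i\omega_iu_i\Big\|^2+\Big\|\sum_i\omega_iu_iu_i^\top\Big\|_F^2\ge\frac{W^2}d .
$$

By Eq. (11) and the bound on $\bar u_k$, the pairs within $A_k$ contribute at most

$$
r_k^2\big(\|\bar u_k\|^2+C\lambda^8/r_k\big)\le C\lambda^8r_k .
$$

For pairs from different windows we have $|k-l|\ge2$. For large $d$, Eq. (10) then gives $x_{ij}+x_{ij}^2\le2(x_{ij})_+\le1/(2d)$. Therefore $W^2/d\le C\lambda^8W+W^2/(2d)$. Adding the two parities, and then using $q/2>1$, we get

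$$
\sum_kr_k\le C\lambda^8d,\qquad\sum_kn_k\le C\lambda^{4q}d^{q/2}. \tag{12}
$$

**Thin and thick windows.** Call a window *thin* if $r_k\le\lambda^{-a}d$, and *thick* otherwise. Since $a(q/2-1)=9$,

$$
\sum_{k\text{ thin}}n_k\le(\lambda^{-a}d)^{q/2-1}\sum_kr_k\le\frac{Cd^{q/2}}\lambda. \tag{13}
$$

By Eq. (12), there are at most $C\lambda^{8+a}=C\lambda^{2b}$ thick windows. Each satisfies $\lambda^4r_k^{-1/2}\le\lambda^bd^{-1/2}$.

**Thick windows are almost orthogonal.** Let $A_k$ and $A_l$ be different thick windows, and let $\operatorname{avg}$ denote the average over $(i,j)\in A_k\times A_l$. We have $|x|=2x_+-x$ and $\operatorname{avg}x_{ij}=\langle\bar u_k,\bar u_l\rangle$. So, for large $d$, the one-sided bound (10) yields

$$
\operatorname{avg}|x_{ij}|\le2\lambda^{-B}d^{-1/2}+C\lambda^{2b}d^{-1}\le3\lambda^{-B}d^{-1/2}.
$$

Eq. (11) gives $\operatorname{avg}|x_{ij}|^p\le C(\lambda^bd^{-1/2})^p$. Put $Q_k=n_k^{-1}\sum_{i\in A_k}u_iu_i^\top$. By Hölder's inequality,

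$$
\operatorname{tr}(Q_kQ_l)=\operatorname{avg}x_{ij}^2\le\big(\operatorname{avg}|x_{ij}|\big)^\theta\big(\operatorname{avg}|x_{ij}|^p\big)^{1-\theta}\le\frac{C\lambda^{2b-B\theta}}d. \tag{14}
$$

**Dividing the dimensions among the thick windows.** Put $\xi=\lambda^{-4q-2}$. For a thick window, let $P_k$ be the orthogonal projection onto the span of the eigenvectors of $Q_k$ with eigenvalue at least $\xi/d$. Let $D_k$ be its rank, and let $D=\sum_kD_k$.

Since $0\preceq P_k\preceq(d/\xi)Q_k$, Eq. (14) and the choice of $B$ give, for $k\ne l$,

$$
\operatorname{tr}(P_kP_l)\le C\lambda^{8q+4+2b-B\theta}\,d=C\lambda^{-4b-1}d .
$$

There are at most $C\lambda^{4b}$ such pairs, so

$$
\frac{D^2}d\le\Big\|\sum_kP_k\Big\|_F^2\le D+\frac{Cd}\lambda .
$$

If $D>d$, this implies $D-d\le\frac Dd(D-d)\le Cd/\lambda$. In either case,

$$
D\le(1+C/\lambda)\,d. \tag{15}
$$

**Summation.** In a thick window, the average of $\|u_i-P_ku_i\|^2$ equals $\operatorname{tr}((\mathrm{Id}-P_k)Q_k)\le\xi$. By Markov's inequality, at most $\lambda\xi n_k$ of its members have $\|P_ku_i\|^2<1-1/\lambda$. By Eq. (12), there are at most $Cd^{q/2}/\lambda$ such members in total. As $\varphi$ is bounded, these members and those counted in Eq. (13) contribute at most $Cd^{q/2}/\lambda$ to the left-hand side of Eq. (6).

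To the remaining members of each thick window $A_k$, apply Lemma 3.1 with $P=P_k$, $\sigma^2=1-1/\lambda$, and $z+kL$ in place of $z$. Their total contribution is at most

$$
\frac{\alpha^q}{q-1}\Big(1-\frac1\lambda\Big)^{-q/2}\sum_{k\text{ thick}}(D_k+q)^{q/2}\le\frac{\alpha^q}{q-1}\Big(1+\frac C\lambda\Big)\big(D+C\lambda^{2b}\big)^{q/2}.
$$

For large $d$ we have $\lambda^{2b}\le d/\lambda$, so Eq. (15) gives Eq. (6). $\square$

## C Strictness of random stars (Proof of Prop. 4.1)

We use three standard facts [2, 11].

1. If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F\ge\mathbb EF+x)\le e^{-x^2/(2\ell^2)}$ for $x>0$.
2. A standard Gaussian vector $g$ in $\mathbb R^d$ has $\mathbb E\|g\|\ge\sqrt d-1$.
3. For $0<\eta<1$, the unit sphere of $\mathbb R^d$ has an $\eta$-net with at most $(3/\eta)^d$ points. The maximum of a seminorm on the sphere is at most $(1-\eta)^{-1}$ times its maximum on the net.

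We combine them as in Milman's proof of Dvoretzky's theorem.

**The construction.** Let $d$ be large, and put

$$
\eta=\frac1\lambda,\qquad\beta=\frac2{\alpha-1/2},\qquad K=\lambda^\beta,
$$

$$
\Lambda=(1-5\eta)^qN-1,\qquad L'=\tfrac q2\lambda-q(\beta+2)\log\lambda,\qquad n=\lfloor\Lambda L'\rfloor .
$$

Then $2n\ge qN(\lambda-C\log\lambda)$ and $n\le e^{C\lambda}$. For $1\le i\le n$, let $m_i=e^{-i/\Lambda}$. Any two of these masses satisfy

$$
(m_j/m_i)^{1/q}\le e^{L'/q}=\frac{\sqrt d}{\lambda^2K}. \tag{16}
$$

Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $u_i=g_i/\|g_i\|$. With probability tending to one,

$$
\|g_i\|\ge(1-\eta)\sqrt d\quad\text{for all }i,\qquad|\langle u_i,u_j\rangle|\le\frac\lambda{\sqrt d}\quad\text{for all }i\ne j. \tag{17}
$$

Indeed, each norm bound fails with probability at most $e^{-(\eta\sqrt d-1)^2/2}$. Each $\langle g_i,u_j\rangle$ with $i\neq j$ is standard normal, so it exceeds $\lambda/2$ in absolute value with probability at most $2e^{-\lambda^2/8}$. A union bound gives Eq. (17).

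**A uniform bound for subsets without a dominant mass.** For $s>0$, let $\mathcal F_s$ be the family of sets $S\subseteq\{1,\dots,n\}$ with $m_S\le s$ and $m_i\le s/K$ for all $i\in S$. Define the seminorm

$$
Y_s(w)=\max_{S\in\mathcal F_s}\ \sum_{i\in S}m_i^\alpha|\langle g_i,w\rangle| .
$$

For a fixed unit vector $w$, the variables $\gamma_i=\langle g_i,w\rangle$ are independent and standard normal. For every $\tau>0$,

$$
Y_s(w)\le\tau s+\sum_{i=1}^n\big(m_i^\alpha|\gamma_i|-\tau m_i\big)_+ .
$$

When taking expectations, we may replace every $\gamma_i$ on the right by the same variable $\gamma$.

The sum of a nonnegative unimodal function over a grid of spacing $1/\Lambda$ is at most $\Lambda$ times its integral plus its maximum. This follows by counting grid points in the superlevel sets, which are intervals. Applying this to the grid $\log m_i=-i/\Lambda$ and using Eq. (2), we find

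$$
\mathbb EY_s(w)\le\tau s+\frac{(\Lambda+1)\,\kappa\,\tau^{1-q}}{q-1}.
$$

The choice $\tau^q=(\Lambda+1)\kappa/s$ gives

$$
\mathbb EY_s(w)\le\frac{\big((\Lambda+1)\kappa\big)^{1/q}}\alpha\,s^\alpha=(1-5\eta)\sqrt d\,s^\alpha .
$$

As a function of $(\gamma_1,\dots,\gamma_n)$, the quantity $Y_s(w)$ is Lipschitz with constant at most

$$
\max_{S\in\mathcal F_s}\Big(\sum_{i\in S}m_i^{2\alpha}\Big)^{1/2}\le\big((s/K)^{2\alpha-1}s\big)^{1/2}=\lambda^{-2}s^\alpha .
$$

It therefore exceeds $(1-4\eta)\sqrt d\,s^\alpha$ with probability at most $e^{-d\lambda^2/2}$.

Let $\mathcal G$ be the set of integer powers of $1+\eta$ in $[m_n,2n]$. It has $O(\lambda^2)$ elements. Take a union bound over $\mathcal G$ and an $\eta$-net of at most $(3\lambda)^d$ points. With probability tending to one,

$$
\max_{\|w\|=1}Y_s(w)\le\frac{1-4\eta}{1-\eta}\,\sqrt d\,s^\alpha\qquad\text{for all }s\in\mathcal G. \tag{18}
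$$

Fix an outcome for which Eqs. (17) and (18) both hold.

**Induction over subsets.** We claim that, for every $S$ with $|S|\ge2$ and all signs $\epsilon_i\in\{\pm1\}$,

$$
X:=\Big\|\sum_{i\in S}\epsilon_im_i^\alpha u_i\Big\|<m_S^\alpha. \tag{19}
$$

For $|S|\le1$, equality holds instead. We use induction on $|S|$. Let $m_j$ be the largest mass in $S$.

**(a)** Suppose that $m_j\le m_S/K$. Choose $s\in\mathcal G$ with $m_S\le s\le(1+\eta)m_S$. Then $S\in\mathcal F_s$, and Eqs. (17) and (18) give

$$
X\le\frac{\max_{\|w\|=1}Y_s(w)}{(1-\eta)\sqrt d}\le\frac{(1-4\eta)(1+\eta)}{(1-\eta)^2}\,m_S^\alpha<m_S^\alpha .
$$

**(b)** Suppose that $m_j>m_S/K$. Put $T=S\setminus\{j\}$ and $y=m_T/m_j\in(0,K)$. By Eq. (16),

$$
\sum_{i\in T}m_i^\alpha=m_j^{\alpha-1}\sum_{i\in T}m_i\,(m_j/m_i)^{1/q}\le m_j^\alpha\,y\,\frac{\sqrt d}{\lambda^2K}.
$$

Expand $X^2$. The induction hypothesis bounds the sum over $T$, and Eq. (17) bounds the cross term, so

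$$
X^2\le m_j^{2\alpha}\Big(1+y^{2\alpha}+\frac{2y}{\lambda K}\Big).
$$

Since $1<2\alpha<2$, the function $F(y)=(1+y)^{2\alpha}-1-y^{2\alpha}$ is increasing and concave on $[0,\infty)$, with $F(0)=0$ and $F(1)=4^\alpha-2>0$. Hence, for large $d$,

$$
F(y)\ge\frac yK\,F(K)\ge\frac{(4^\alpha-2)\,y}K>\frac{2y}{\lambda K}.
$$

Therefore $X^2<m_j^{2\alpha}(1+y)^{2\alpha}=m_S^{2\alpha}$. This proves Eq. (19).

**The symmetric star.** Consider the $2n$ members $(m_i,\pm u_i)$. A subset with at least two members and no antipodal pair satisfies the strict inequality by Eq. (19). If a subset contains antipodal pairs, deleting them leaves the vector sum unchanged and strictly decreases the mass, so the strict inequality holds again. The star is thus symmetric and strict, and it has $2n\ge c_\alpha d^{q/2}(\log d-C\log\log d)$ members. $\square$
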